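# SHARP ERROR PROBABILITIES FOR A CHANGE POINT IN LIPSCHITZ REGRESSION

Claude

*Autonomous unpublished manuscript*

Short Title: Change Point Error Probabilities

**Abstract**

A regression function is observed at $n$ equally spaced points in standard normal noise. It has one jump, of size at least $\Delta$, in the middle half of the design, and otherwise has Lipschitz constant $\beta$. For fixed $\beta\ge3\Delta$ we find, up to constant factors, the minimax probability of missing the jump by more than $k$ observations, for all $1\le k\le n/5$. The exponent is explicit and stops growing at $N=n\Delta/(4\beta)$. For $k$ below a fixed fraction of $N$, an inequality of Kraft type characterizes, up to constants, the worst case tail bounds that a single estimate can satisfy. In that range, Loader's local constant estimate with any nonincreasing kernel and any bandwidth has worst case high percentiles asymptotically at least twice the optimal ones. A kernel vanishing at the origin, tuned to $k$, $\beta$ and $\Delta$, attains the minimax order when $k/N$ is small.

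AMS *subject classifications.* Primary 62G08; secondary 62C20, 60F10.

Key words and phrases. Change point, large deviations, lower bound, nonparametric regression.

## 1 Introduction

Suppose that $Y_i=f(i/n)+\epsilon_i$ for $i=1,\dots,n$, with independent $N(0,1)$ errors, and that

$$f(x)=g(x)+\delta\,1(x\ge\tau),\qquad |g(x)-g(y)|\le\beta|x-y|,\qquad|\delta|\ge\Delta. \tag{1}$$

The trend $g$, the jump $\delta$ and the change point $\tau$ are unknown. The bounds $\beta$ and $\Delta>0$ are fixed and known. To exclude boundary effects we assume that $\beta\ge3\Delta$, and that $m=n\tau$ belongs to the set $J$ of integers in $[n/4,3n/4]$.

Loader (1996) estimates $m$ by the value of $t$ maximizing $\hat\Delta_t^2$, where

$$\hat\Delta_t=\sum_{j\ge0}w_j(Y_{t+j}-Y_{t-j-1}),\qquad\sum_jw_j=1. \tag{2}$$

The finitely many weights come from a one-sided local polynomial fit with kernel $K$ and bandwidth $h$. He shows that the condition $K(0)>0$ leads to the limit law that Hinkley (1970) found for maximum likelihood in the absence of a trend. He then uses percentiles of $n|\hat\tau-\tau|$ to compare his estimate with that of Müller (1992), whose kernel has $K(0)=0$.

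We ask how small these percentiles can be, and which kernels make them small. For integers $k\ge1$ put

$$R(\hat\tau,k)=\sup_fP_f(n|\hat\tau-\tau|>k),\qquad R^*(k)=\inf_{\hat\tau}R(\hat\tau,k).$$

The supremum is over the class just described, and the infimum is over all estimates. Define

$$N=\frac{n\Delta}{4\beta},\qquad I(x)=\frac{\Delta^2}4\int_0^x\Big(1-\sqrt{y/N}\Big)_+^2\,dy .$$

Thus $N\le n/12$, the function $I$ is concave and is constant beyond $N$, and

$$I(x)=\frac{\Delta^2x}4\Big(1-\frac43\sqrt{\frac xN}+\frac x{2N}\Big),\qquad0\le x\le N.$$

Fix $0<\kappa<1$ and let $M=\lfloor\kappa N\rfloor$. Throughout, $c$ and $C$ denote positive constants depending only on $\beta$, $\Delta$ and $\kappa$, and $n$ exceeds a constant of the same kind. We write $x\asymp y$ if $c\le x/y\le C$.

**Theorem 1** *For $1\le k\le n/5$,*

$$R^*(k)\asymp\frac1{\sqrt k}\sum_{j=k}^ne^{-I(j)}. \tag{3}$$

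*In particular, $R^*(k)\asymp k^{-1/2}e^{-I(k)}$ for $k\le M$, and $R^*(k)\asymp\sqrt n\exp\{-n\Delta^3/(96\beta)\}$ for $N\le k\le n/5$.*

The estimate attaining (3) depends on $k$. To describe what one estimate can achieve at all tolerances together, define its efficiency at $k$ by

$$e_k(\hat\tau)=R^*(k)/R(\hat\tau,k)\le1 .$$

Let $B_k$ be the set of integers $j\le M$ with $k\le j\le k+\sqrt k$. Each such block has a bounded amount of efficiency to share out, and up to constants there is no other constraint.

**Theorem 2** *(i) Every estimate satisfies*

$$\sum_{j\in B_k}e_j(\hat\tau)\le C,\qquad1\le k\le M.$$

*(ii) Let $\pi_1,\dots,\pi_M\ge0$ satisfy $\sum_{j\in B_k}\pi_j\le1$ for every $k\le M$. Then there is an estimate with $e_j(\hat\tau)\ge c\,\pi_j$ for all $j\le M$.*

The statement has the form of Kraft's inequality for code lengths. For example, one estimate is within a constant factor of minimax whenever $k\le M$ is a perfect square. A set of tolerances can have this property only if it has boundedly many members in each block. The choice $\pi_j=1/(2\sqrt j)$ gives a single estimate with

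$$R(\hat\tau,k)\le Ce^{-I(k)},\qquad1\le k\le M. \tag{4}$$

We now return to (2). Put $G(i)=\sum_{j<i}w_j$, and consider the condition

$$G(i)/i\ \text{ is nonincreasing in } i\ge1,\qquad\max_iG(i)\le4/3. \tag{5}$$

This holds for local constant fitting with any nonincreasing kernel and any bandwidth. In Section 2 we check it for the local linear fits that Loader discusses.

**Theorem 3** *Suppose the weights, which may depend on $n$ and $k$, satisfy (5). Let $n\hat\tau$ maximize $\hat\Delta_t^2$ over a nonrandom set of integers which contains $J$ and on which (2) is defined. Then, for $1\le k\le n/5$,*

$$R(\hat\tau,k)\ge\exp\big\{-I(k/2)-C\sqrt{k\log(k+1)}\big\}.$$

To express this in percentiles, let $\gamma=e^{-I(x)}$, where $x\to\infty$ and $x\le\kappa N$. Consider the least $k$ with $R(\hat\tau,k)\le\gamma$. By Theorem 1, it is at least $x-O(\log x)$ for every estimate. By (4), used with a slightly larger $\kappa$, it is at most $x+O(1)$ for an estimate that does not depend on $\gamma$. Under (5) it is at least $2x-O(\sqrt{x\log x})$.

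A linear filter can remove this factor of two at a chosen tolerance. For $0<u\le1$ let

$$K_u(y)=(1-y)_+^2-(1-2y/u)_+,\qquad y\ge0.$$

This kernel is nonnegative and, like Müller's, vanishes at the origin.

**Theorem 4** *Let $n\hat\tau$ maximize $\hat\Delta_t^2$ over $J$. There is an absolute constant $\kappa_0>0$ such that $R(\hat\tau,k)\le CR^*(k)$ in each of the following cases.*

*(i) $1\le k\le\kappa_0N$ and $w_j\propto K_u((j+\frac12)/(nh))$, where $u=\sqrt{(2k+1)/(2N)}$ and $nh=2Nu$.*

*(ii) $2N\le k\le n/5$ and $w_j\propto\int_j^{j+1}(1-x/N)_+\,dx$.*

Part (ii) concerns Loader's local constant estimate with a discretized triangular kernel and $h=\Delta/(4\beta)$. His construction is therefore optimal, up to constants, for gross errors. By Theorem 3, the threshold $2N$ in (ii) cannot be lowered to $2\kappa N$.

## 2 Comparisons

Minimax rates for locating a jump in a smooth curve are well understood; see Korostelev (1987), Raimondo (1998), and Gijbels, Hall and Kneip (1999). For piecewise constant means, Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) obtain exponential tail bounds that are optimal up to a constant in the exponent. At that level of precision, $I(k)$, $I(k/2)$ and $\Delta^2k/4$ cannot be distinguished for $k\le M$. Ritov (1990) studies efficiency in the random walk limit. Hu and Rukhin (1995) show, for known distributions, that maximum likelihood is asymptotically minimax for the probability of an exact hit, which is the case $k=0$.

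The closest earlier work is the large deviation theory of Korostelev (1997) and Puhalskii and Spokoiny (1998). They obtain logarithmic asymptotics for a change between two distributions, at one tolerance proportional to $n$. The exponent $\Delta^2k/4$ for a normal step function belongs to that theory, and we do not claim it. To our knowledge, the exponent $I$ under an unknown trend, the order (3), the characterization in Theorem 2 and the results on kernels are new. Devroye, Lerasle, Lugosi and Oliveira (2016) ask whether one estimate of a mean can serve many confidence levels. Ma, Verchand and Samworth (2024) give general lower bounds for minimax quantiles, up to constant factors in the quantile.

Theorem 1 shows how far into the tail the agreement with the parametric problem extends. For a step function with known levels $0$ and $\Delta$, the minimax error probability has order $k^{-1/2}e^{-\Delta^2k/4}$. This follows from the two point bound, and from the construction in our proof of Theorem 1 applied to ordinary likelihood ratios. For $k\le N$,

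$$\frac{\Delta^2k}4-I(k)=\frac{\Delta^2k^{3/2}}{3\sqrt N}\Big(1-\frac38\sqrt{\frac kN}\Big).$$

Hence the unknown trend costs only a bounded factor exactly when $k=O(n^{1/3})$.

Consider next condition (5) for local linear fitting with a nonincreasing kernel. The weights are the kernel values multiplied by a decreasing linear function. They decrease while positive and are nonpositive afterwards, which gives the first half of (5). For the uniform kernel on $0,\dots,L$, and $i\le L+1$,

$$G(i)=\frac{i(4L+5-3i)}{(L+1)(L+2)}\le\frac{(4L+5)^2}{12(L+1)(L+2)}<\frac43 .$$

For the kernel $\frac32(1-y^2)$ of Loader's simulations, as $nh\to\infty$,

$$\max_iG(i)\to1+\frac{180}{19}\int_{8/15}^1(1-y^2)\Big(y-\frac8{15}\Big)dy<1.29 .$$

Theorem 3 therefore covers both fits, the second for large $nh$.

These results do not conflict with Loader's comparison, which holds the kernel fixed as $n$ grows. For fixed $k$, the kernel in Theorem 4(i) rises from zero over about $k$ observations, and then decays over a number of order $\sqrt n$. Our optimal estimates also use $\beta$ and $\Delta$, whereas his does not. We have not optimized the constants, and the value of $\kappa_0$ given by the proof is very small.

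Several of our tools are borrowed. Linear tests based on the closest pair in two convex sets are classical; see Donoho (1994) and Goldenshluger, Juditsky and Nemirovski (2015). So is the construction of estimates from pairwise tests; see Birgé (1983). The stationarity argument for Theorem 3 is in the spirit of Samorodnitsky and Shen (2013). The main new step is Lemma 3, which adds up many two point bounds on disjoint events.

## 3 Proofs

The upper bounds rest on Lemma 1, which compares two locations, and Lemma 2, which determines the sign of the jump. Lemma 3 gives the lower bounds over all estimates. We state the lemmas, deduce the theorems, and prove the lemmas last.

Distances are measured in observations, so the Lipschitz constant becomes $b=\beta/n=\Delta/(4N)$. Write $\bar\Phi=1-\Phi$ for the normal tail. For $d>0$ put $a=\min(d/2,N)$, $u=\sqrt{a/N}$, and

$$\phi_d(x)=\big(\Delta u-2b(|x|-d/2+a)_+\big)_+,\qquad r_d(x)=\Delta1(|x|<d/2)-\phi_d(x),\qquad H_d(x)=\int_0^xr_d .$$

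The function $\phi_d$ is a triangle if $d\le2N$, and a trapezoid otherwise. Its integral is $\Delta d$. Consequently $H_d$ is odd, is nonnegative on $[0,\infty)$, and vanishes for $|x|\ge d/2+N$. Direct integration gives

$$V(d):=\int r_d^2=2a\Delta^2\big(1-\tfrac43u+\tfrac12u^2\big)=8I(d/2). \tag{6}$$

By concavity, $cd\le V(d)\le\Delta^2d$ for $d\le n$. For integers $s<t$ define

$$T_{s,t}=-\sum_iY_i\int_i^{i+1}r_{t-s}\Big(x-\frac{s+t}2\Big)dx .$$

Large values favor $t$ over $s$.

**Lemma 1** *Let $\delta\ge\Delta$, let $s<t$ be in $J$, and put $d=t-s$ and $V=V(d)$. Suppose that either $m=s$ and $T=T_{s,t}$, or $m=t$ and $T=-T_{s,t}$. Then, for $|\eta|\le3V/8$,*

$$P(T\ge\eta)\le\frac C{\sqrt d}\exp\Big(-\frac V8-\frac\eta2-\frac{\eta^2}{2V}\Big).$$

Let $\chi(x)=\frac\Delta2\,\mathrm{sign}(x)(1-|x|/N)_+$ and $W_t=\sum_iY_i\int_i^{i+1}\chi(x-t)\,dx$. This is a positive multiple of the statistic in Theorem 4(ii). From the definitions,

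$$T_{s,t}=W_t-W_s\qquad\text{if }t-s\ge2N. \tag{7}$$

**Lemma 2** *If $\delta\ge\Delta$, then $P(W_m+W_t\le0\text{ for some }t\in J)\le C\sqrt n\,e^{-I(N)}$.*

**Lemma 3** *Let $k\le n/5$ and $1\le q\le\min(k,N/12)$ be integers, and put $L(j)=I(k)+I'(k)(j-k)$. Let $B\subset\{k,\dots,k+q\}$, and let $\omega_j>0$ satisfy $|\log(\omega_j/\omega_{j'})|\le A\sqrt k$ for $j,j'\in B$. Then every estimate satisfies*

$$\sum_{j\in B}\omega_jR(\hat\tau,j)\ge\frac{c_A}{\sqrt k}\Big(\sum_{j\in B}\sqrt{\omega_j}\,e^{-L(j)/2}\Big)^2,$$

*where $c_A>0$ depends only on $A$, $\beta$ and $\Delta$.*

Two reductions are common to the upper bounds in Theorems 1 and 2.

First, multiply the data by the sign of $\max_JW_t+\min_JW_t$. By Lemma 2 and symmetry, this differs from the sign of $\delta$ with probability at most $C\sqrt ne^{-I(N)}$. That is at most a constant times the right side of (3). It therefore suffices to construct estimates for the case $\delta\ge\Delta$.

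Second, suppose that for each pair $s\le t$ in $J$ we have chosen an integer $m_{s,t}\in[s,t]$. Define $\hat m=n\hat\tau$ by

$$\hat m=\min_s\max_{t\ge s}m_{s,t}.$$

Then

$$\min_{s\le m}m_{s,m}\le\hat m\le\max_{t\ge m}m_{m,t}. \tag{8}$$

For the right inequality, take $s=m$. For the left, note that the inner maximum is at least $m_{s,m}$ when $s\le m$, and exceeds $m$ when $s>m$.

**Proof of Theorem 1:** If $t-s\le2k$, let $m_{s,t}=\lfloor(s+t)/2\rfloor$, which is within $k$ of both $s$ and $t$. Otherwise let $m_{s,t}=t$ if $T_{s,t}>0$, and $m_{s,t}=s$ if not. By (8) and Lemma 1,

$$P(|\hat m-m|>k)\le C\sum_{2k<d\le n}d^{-1/2}e^{-I(d/2)}.$$

This gives the upper bound in (3).

For the lower bound, apply Lemma 3 with $\omega_j=1$, $B=\{k,\dots,k+q\}$ and

$$q=\min\{k,\lfloor N/12\rfloor,\lceil1/I'(k)\rceil\},$$

where $1/0=\infty$. Then $qI'(k)\le C$. Considering $k\le N/4$ and $k>N/4$ separately shows that $q\asymp\min\{n,1/I'(k)\}$. Since $R(\hat\tau,j)$ is nonincreasing in $j$, the lemma yields

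$$R^*(k)\ge ck^{-1/2}\min\{n,1/I'(k)\}\,e^{-I(k)}. \tag{9}$$

Using (9) at $\max(k,\lceil N\rceil)$ also gives

$$R^*(k)\ge c\sqrt n\,e^{-I(N)}. \tag{10}$$

If $k<N$, the inequalities $(1-y)/2\le1-\sqrt y\le1-y$ imply $I'((k+N)/2)\ge I'(k)/16$. Thus $I(N)-I(k)\ge(N-k)I'(k)/32$. By concavity, $I(j)-I(k)\ge(j-k)I'(k)/32$ for $k\le j\le N$. Hence, for every $k$,

$$\sum_{j=k}^ne^{-I(j)}\le C\min\{n,1/I'(k)\}\,e^{-I(k)}+ne^{-I(N)}. \tag{11}$$

For $k\le N/4$, the last term is at most $Ce^{-I(k)}$. For $k>N/4$, after division by $\sqrt k$, it is controlled by (10). Together with (9), this proves (3). The special case $k\le M$ follows from (11), and the case $k\ge N$ is immediate. □

**Proof of Theorem 2:** (i) Write $e_j=e_j(\hat\tau)$. Take

$$q=\lfloor\sqrt k\rfloor,\qquad B=\{j\in B_k:e_j\ge k^{-1/2}\},\qquad\omega_j=e_j^2/R^*(j).$$

Since $|I''|\le\Delta^2/(4\sqrt{kN})$ on $[k,N]$, we have $|I(j)-L(j)|\le C$ on $B_k$. By Theorem 1, $R^*(j)\asymp k^{-1/2}e^{-L(j)}$ there. The weights therefore satisfy the condition of Lemma 3 with $A=C$, and

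$$\omega_jR(\hat\tau,j)=e_j,\qquad\sqrt{\omega_j}\,e^{-L(j)/2}\asymp k^{1/4}e_j .$$

The lemma gives $\sum_Be_j\ge c(\sum_Be_j)^2$, so $\sum_Be_j\le C$. The indices in $B_k\setminus B$ contribute at most 2.

(ii) We may assume that some $\pi_i$ is positive. Let $M'=\lfloor(1+\kappa)N/2\rfloor$ and $\lambda=I'(M')/4\ge c$. For $j\ge0$ define

$$\alpha_j=\sum_{i=1}^M\pi_ie^{-\lambda|i-\min(j,M')|},\qquad z_j=I(j)+2\log\alpha_j .$$

Then $\alpha_k\ge\pi_k$ for $k\le M$. The increments of $\log\alpha_j$ are bounded in absolute value by $\lambda$, and vanish beyond $M'$. Therefore

$$\tfrac12\{I(j)-I(j')\}\le z_j-z_{j'}\le\tfrac32\{I(j)-I(j')\},\qquad j\ge j'. \tag{12}$$

For $d=t-s$ put

$$m_{s,t}=s+\#\{0\le i<d:\ T_{s,t}>z_i-z_{d-1-i}\}.$$

The thresholds are nondecreasing in $i$. So, for $d=k+j+1$ with $j\ge0$,

$$m_{s,t}-s>k\iff T_{s,t}>z_k-z_j,\qquad t-m_{s,t}>k\iff-T_{s,t}\ge z_k-z_j .$$

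Neither event can occur when $d\le k$.

Fix $k\le M$ and let $\eta=z_k-z_j$. By (12) and concavity, $|\eta|\le\frac32I(d)\le3V(d)/8$, so Lemma 1 applies. Concavity also gives

$$\frac{V(d)}8+\frac\eta2\ge\frac{I(k)+I(j)}2+\frac\eta2=I(k)+\log\frac{\alpha_k}{\alpha_j}.$$

For $j\le n$, the chord of $I$ between $j$ and $k$ is at least as steep as the chord over $[M,n]$. Hence $|\eta|\ge c|j-k|$. Now (8) and Lemma 1 give

$$P(|\hat m-m|>k)\le\frac{Ce^{-I(k)}}{\alpha_k\sqrt k}\sum_{j=0}^n\alpha_j\exp\Big\{-\frac{c(j-k)^2}{j+k+1}\Big\}. \tag{13}$$

We show that the sum is bounded. Terms with $j>M'$ have $\alpha_j\le Ce^{-cn}$ and are negligible. For $x\ge\sqrt k$ we have $x^2/(3k+x)\ge x/(4\sqrt k)$. The exponential in the sum is therefore at most $Ce^{-c'|j-k|/\sqrt k}$, and we may take $c'\le\lambda/2$. Substituting the definition of $\alpha_j$ and summing over $j\le M'$ leaves at most

$$C\sum_i\pi_ie^{-c'|i-k|/\sqrt k}.$$

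In this last sum, the indices $i<k/2$ contribute at most $ke^{-c'\sqrt k/2}\le C$. Each interval of length $\sqrt{k/2}$ in $[k/2,\infty)$ has $\pi$-mass at most 1, so the other indices contribute a bounded geometric series. Thus (13) is at most $CR^*(k)/\pi_k$. Since $\pi_k\le1$, the probability of a wrong sign is absorbed in this bound. □

**Proof of Theorem 3:** Let $d=k+1$, $s=\lceil n/4\rceil$, $t=s+d$ and $\phi(i)=\phi_d(i-(s+t)/2)$. The two mean sequences

$$\Delta1(i\ge s)-\phi(i)/2,\qquad\Delta1(i\ge t)+\phi(i)/2$$

belong to our class. Since $r_d^2$ has total variation at most $C$, their squared distance is $v=V(d)+O(1)$.

Let $Q$ be the law of the data when the mean is the average of these sequences. This average has steps of size $\Delta/2$ at $s$ and $t$, and no trend. Under $Q$, for $0\le i\le d$,

$$\hat\Delta_{s+i}=\mu_i+X_i,\qquad\mu_i=\frac\Delta2\{2-G(i)-G(d-i)\}.$$

Here $X$ extends to a centered stationary Gaussian sequence on the integers. The first half of (5) gives $G(i)+G(d-i)\ge G(d)$, and so $\mu_i\le\mu_0$. The second gives $-\mu_i\le\Delta/3\le\mu_0$. Thus $|\mu_i|\le\mu_0$.

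Among $2d$ consecutive values of $|X|$, the largest has at least $d$ of the others on one side of it. Stationarity and reversibility therefore give $P(|X_0|=\max_{0\le i\le d}|X_i|)\ge1/(2d)$. By symmetry of sign,

$$P\big(X_0=\max_{0\le i\le d}|X_i|\big)\ge\frac1{4d}.$$

On this event, $\hat\Delta_s\ge|\hat\Delta_{s+i}|$ for $0\le i\le d$. Ties have probability zero, because distinct translates of a finite filter are linearly independent. It follows that one of the events $\{n\hat\tau\le s\}$ and $\{n\hat\tau\ge t\}$ has $Q$-probability at least

$$\frac1{8d}\ge\bar\Phi\big(\sqrt{2\log 8d}\big).$$

That event implies an error greater than $k$ under one of the two mean sequences. Each is at distance $\sqrt v/2$ from the mean of $Q$. By the Neyman–Pearson lemma,

$$R(\hat\tau,k)\ge\bar\Phi\big(\sqrt v/2+\sqrt{2\log8d}\big).$$

Since $v/8=I(k/2)+O(1)$, the theorem follows. □

**Proof of Theorem 4:** By symmetry we may take $\delta\ge\Delta$.

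In case (ii), an error greater than $k$ requires either $W_m+W_t\le0$ for some $t\in J$, or $W_t\ge W_m$ for some $t\in J$ with $|t-m|>2N$. By (7) and Lemmas 1 and 2, this has probability at most $C\sqrt ne^{-I(N)}$. Now use (10).

For case (i), set $A=6\cdot64^2$, and choose $\kappa_0$ so that $k\le\kappa_0N$ implies $u\le1/(48A)$. Write $d=2k+1$, $V=V(d)$, $H=H_d$ and $\ell=nh=d/u$. Then $H(x)=\frac12\Delta d\,K_u(x/\ell)$ for $x\ge0$. So $\hat\Delta_t$ is a positive multiple of

$$U_t=\sum_iY_iH(i-t+\tfrac12),\qquad\text{and}\qquad U_{t+1}-U_t=T_{t-k,t+k+1}.$$

If $n\hat\tau>m+k$, then either $U_m+U_t\le0$ for some $t\in J$, or

$$S_l:=U_{m+k}-U_{m+k+l}=-\sum_{i=0}^{l-1}T_{m+i,m+i+d}\le0$$

for some $l\ge1$ with $m+k+l\in J$. Errors to the left are treated by reflection.

*The range $l\le Ad$.* The jump contributes $\delta\sum_{i<l}H(d/2+i)$ to $ES_l$, and $H(d/2+i)\ge H(d/2)-\Delta ui$. We use (14) and (15) from the proof of Lemma 1, noting that $2b\Delta d=\Delta^2u^2$. They give

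$$ES_l\ge l\Big\{\frac V2-\Delta^2u^2-\frac{\Delta^2u(l-1)}2\Big\}\ge\frac l2(V-\Delta^2ul).$$

Since $V\ge\Delta^2d/3$, this is at least $lV/4$.

The function $r_d$ and its translate by $x>0$ differ by at least $\Delta(1-u)\ge\Delta/2$ on a set of measure $2\min(x,d)$. Their inner product is therefore at most $V-\Delta^2\min(x,d)/4$. Over $0\le i,i'<l$, we have $\min(|i-i'|,d)\ge|i-i'|/A$, and the average of $|i-i'|$ is at least $(l-1)/3$. Averaging over unit cells does not increase an $L^2$ norm, so

$$\operatorname{var}S_l\le l^2\Big\{V-\frac{\Delta^2(l-1)}{12A}\Big\}.$$

The inequality $x^2/y\ge2x-y$ now shows that

$$\frac{(ES_l)^2}{\operatorname{var}S_l}\ge\frac V4+\frac{\Delta^2(l-2)}{96A}.$$

This ratio is also at least $V/16$. By Mills' inequality,

$$\sum_{l\le Ad}P(S_l\le0)\le Cd^{-1/2}e^{-V/8}.$$

*The range $l>Ad$.* Put $l^*=\min(l,\ell)\ge Ad$. Since $H\ge\Delta d/8$ on $[d/2,\ell/2]$, the jump contributes at least $\Delta^2dl^*/32$ to $ES_l$.

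We have $|H|\le\Delta d/2$, $\sum_i|H(i+\frac12)|\le3\Delta d\ell/2$ and $b\ell=\Delta u/2$. In absolute value, the trend therefore contributes at most $\frac34\Delta^2ud$ to an increment of $U$, and at most $\frac34\Delta^2ud\ell$ to a single $U_t$. Its contribution to $S_l$ is thus at most $\frac32\Delta^2udl^*$.

The coefficients of $S_l$ are bounded by $\Delta d$, and their absolute sum is at most $\min(2\Delta dl,3\Delta d\ell)$. Consequently

$$ES_l\ge\frac{\Delta^2dl^*}{64},\qquad\operatorname{var}S_l\le3\Delta^2d^2l^*,\qquad P(S_l\le0)\le e^{-\Delta^2l^*/A}.$$

The same three bounds, with $l^*=\ell$, hold for $U_m+U_t$. Indeed, the jump contributes at least $\Delta^2d\ell/32$ to $U_m$, and a nonnegative amount to $U_t$.

Finally, $e^{-\Delta^2l^*/A}\le e^{-\Delta^2d/2}e^{-\Delta^2l^*/(2A)}$ and $\ell\ge\sqrt N$. These probabilities therefore sum, over $l$ and $t$, to at most $Ce^{-\Delta^2d/2}$. The total error probability is at most $Ck^{-1/2}e^{-I(k)}\le CR^*(k)$. □

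We now prove the three lemmas.

**Proof of Lemma 1:** Write $H=H_d$ and $x_0=(s+t)/2$. The coefficient of $Y_i$ in $-T_{s,t}$ is $H(i+1-x_0)-H(i-x_0)$. By the Cauchy–Schwarz inequality, $\operatorname{var}T\le V$.

In both cases of the lemma, the jump contributes $-\delta H(d/2)$ to $ET$. Summation by parts bounds the absolute contribution of the trend by

$$b\sum_i|H(i-x_0)|\le b\int|H|+b\int|r_d|\le b\int|H|+2b\Delta d. \tag{14}$$

Wherever $H\ne0$ we have $\phi_d'=-2b\,\mathrm{sign}(H)$. Integration by parts gives

$$V=2\Delta H(d/2)-\int r_d\phi_d=2\Delta H(d/2)-2b\int|H|. \tag{15}$$

Hence $ET\le-V/2+C_0$, where $C_0=2\beta\Delta$.

Put $y=V/2+\eta$, so that $V/8\le y\le7V/8$. If $V\ge16C_0$, then

$$P(T\ge\eta)\le\bar\Phi\big((y-C_0)/\sqrt V\big)\le CV^{-1/2}e^{-y^2/(2V)}.$$

This is the claimed bound, since $V\ge cd$. If $V<16C_0$, then $d$ is bounded and the claim holds after increasing $C$. □

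**Proof of Lemma 2:** Let $y=(1-|t-m|/N)_+$. The jump contributes $\delta\Delta Ny^2/4$ to $EW_t$. The trend contributes at most

$$b\int_0^N(2x+1)\chi(x)\,dx=\frac{\Delta^2N}{24}+\frac{\Delta^2}{16}$$

in absolute value.

Also $\int\chi^2=\Delta^2N/6$. The product $\chi(x-m)\chi(x-t)$ is nonpositive between $m$ and $t$, and its integral elsewhere is at most $\Delta^2Ny^2/4$. Thus

$$E(W_m+W_t)\ge\frac{\Delta^2N}6\big(1+\tfrac32y^2\big)-C,\qquad\operatorname{var}(W_m+W_t)\le\frac{\Delta^2N}3\big(1+\tfrac32y^2\big).$$

It follows that $P(W_m+W_t\le0)\le Cn^{-1/2}e^{-\Delta^2N/24}$. Sum over $t$, and note that $I(N)=\Delta^2N/24$. □

**Proof of Lemma 3:** We construct two families of means. Halfway between a member of the first and a member of the second lies a mean with two jumps. Both jumps can be located exactly with probability bounded below. This allows the testing errors of different pairs to be counted on disjoint events.

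*The two families.* Let $a=\min(k,N)$, $u=\sqrt{a/N}$ and $\rho(x)=\min\{\Delta u,(\Delta u+2bx)_+\}$. Put $s_0=\lceil n/4\rceil$ and $t_0=s_0+2k+1$, and let

$$\mathcal S=\{s_0,\dots,s_0+q\},\qquad\mathcal T=\{t_0,\dots,t_0+3q\}.$$

These are disjoint subsets of $J$. For $s\in\mathcal S$ and $t\in\mathcal T$ define

$$\theta_s(x)=bx-\rho(x-s-a)+\Delta1(x\ge s),$$

$$\theta'_t(x)=bx+\rho(t-a-x)-\Delta u+\Delta1(x\ge t).$$

Their continuous parts have slopes $\pm b$, so both belong to our class. Denote the corresponding laws by $P_s$ and $P'_t$, and their densities by $p_s$ and $p'_t$.

Fix $s\in\mathcal S$ and $j,j'\in B$, and put $t=s+j+j'+1\in\mathcal T$. Let $D=\theta_s-\theta'_t$. Up to translation, $D$ is obtained by cutting $r_{2a}$ at its center and inserting a stretch of length $t-s-2a$ and height $\Delta(1-u)$. The total variation of $D^2$ is at most $C$. By (6), $v=\sum_iD(i)^2$ therefore satisfies

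$$\frac v8=\frac{L(j)+L(j')}2+O(1),\qquad v\le Ck. \tag{16}$$

Let $Q$ be the law with mean $\bar\theta=(\theta_s+\theta'_t)/2$, and let $\Lambda=\sum_iD(i)\{Y_i-\bar\theta(i)\}$. Then

$$\frac{dP_s}{dQ}=e^{\Lambda/2-v/8},\qquad\frac{dP'_t}{dQ}=e^{-\Lambda/2-v/8}. \tag{17}$$

*Disjoint events.* Let $g_0$ be the continuous part of $(\theta_{s_0}+\theta'_{t_0})/2$, and put $Z_i=Y_i-g_0(i)$. Define

$$\hat s=\arg\max_{x\in\mathcal S}\sum_{s_0\le i<x}\Big(\frac\Delta4-Z_i\Big),\qquad\hat t=\arg\max_{x\in\mathcal T}\sum_{t_0\le i<x}\Big(\frac{3\Delta}4-Z_i\Big),$$

with any fixed rule for ties. These statistics do not depend on $s$ or $t$. The events $E_{s,t}=\{\hat s=s,\ \hat t=t\}$ are therefore disjoint.

The continuous part of $\bar\theta$ differs from $g_0$ by at most $4bq\le\Delta/12$. So, under $Q$, the summands have mean at least $\Delta/6$ before the relevant jump, and at most $-\Delta/6$ from the jump onward. Considering the four independent walks leading away from $s$ and $t$ gives

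$$Q(E_{s,t})\ge p_0:=P(\epsilon_1+\dots+\epsilon_l<l\Delta/6\text{ for all }l\ge1)^4>0. \tag{18}$$

*A local bound for $\Lambda$.* Write $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1$ contains the indices in $[s_0,s_0+q)\cup[t_0,t_0+3q)$. Under $Q$, both terms are centered normal with variance at most $Ck$. Moreover, $\Lambda_2$ is independent of $(\Lambda_1,\hat s,\hat t)$.

For $s_0+q\le i<s_0+\min(2k+1,N/2)$,

$$D(i)\ge\Delta-\rho(i-s-a)\ge\Delta-\Delta(u-u^2/2)-2b(i-s)\ge\Delta/4 .$$

There are at least $\min(k,N/3)\ge ck$ such indices, so $\operatorname{var}\Lambda_2\asymp k$.

By (18) and Chebyshev's inequality, the event $E_{s,t}\cap\{|\Lambda_1|\le C\sqrt k\}$ has $Q$-probability at least $p_0/2$ for a suitable $C$. Condition on the observations in $\Lambda_1$, and bound the normal density of $\Lambda_2$ from below. This gives

$$Q\big(E_{s,t}\cap\{|\Lambda+y|\le1\}\big)\ge c_A/\sqrt k,\qquad|y|\le A\sqrt k .$$

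Take $y=\log(\omega_j/\omega_{j'})$. By (16) and (17),

$$\int_{E_{s,t}}\min(\omega_jp_s,\omega_{j'}p'_t)=\sqrt{\omega_j\omega_{j'}}\,e^{-v/8}\int_{E_{s,t}}e^{-|\Lambda+y|/2}dQ\ge\frac{c_A}{\sqrt k}\sqrt{\omega_j\omega_{j'}}\,e^{-\{L(j)+L(j')\}/2}. \tag{19}$$

*Summation.* Let $\hat m=n\hat\tau$. As $\mathcal S$ and $\mathcal T$ have $4q+2$ points in all,

$$(4q+2)\sum_{j\in B}\omega_jR(\hat\tau,j)\ge\sum_{s\in\mathcal S}\sum_{j\in B}\omega_jP_s(\hat m-s>j)+\sum_{t\in\mathcal T}\sum_{j'\in B}\omega_{j'}P'_t(t-\hat m>j').$$

Split each probability over the disjoint events $E_{s,t}$. With $t=s+j+j'+1$, the right side is at least

$$\sum_{s\in\mathcal S}\ \sum_{j,j'\in B}\Big\{\omega_jP_s(E_{s,t},\ \hat m-s>j)+\omega_{j'}P'_t(E_{s,t},\ t-\hat m>j')\Big\}.$$

At least one of $\hat m-s>j$ and $t-\hat m>j'$ always holds. Each term is therefore at least the integral in (19). Summing, and using $|\mathcal S|=q+1$, proves the lemma. □

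## REFERENCES

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181-237.

DEVROYE, L., LERASLE, M., LUGOSI, G. and OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695-2725.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238-270.

GIJBELS, I., HALL, P. and KNEIP, A. (1999). On the estimation of jump points in smooth curves. *Ann. Inst. Statist. Math.* **51**, 231-251.

GOLDENSHLUGER, A., JUDITSKY, A. and NEMIROVSKI, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Statist.* **9**, 1645-1712.

HINKLEY, D. V. (1970). Inference about the change-point in a sequence of random variables. *Biometrika* **57**, 1-17.

HU, I. and RUKHIN, A. L. (1995). A lower bound for error probability in change-point estimation. *Statist. Sinica* **5**, 319-331.

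KOROSTELEV, A. P. (1987). On minimax estimation of a discontinuous signal. *Theory Probab. Appl.* **32**, 727-730.

KOROSTELEV, A. P. (1997). Minimax large deviations risk in change-point problems. *Math. Methods Statist.* **6**.

LOADER, C. R. (1996). Change point estimation using nonparametric regression. *Ann. Statist.* **24**, 1667-1678.

MA, T., VERCHAND, K. A. and SAMWORTH, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

MÜLLER, H.-G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* **20**, 737-761.

PUHALSKII, A. and SPOKOINY, V. (1998). On large-deviation efficiency in statistical inference. *Bernoulli* **4**, 203-272.

RAIMONDO, M. (1998). Minimax estimation of sharp change points. *Ann. Statist.* **26**, 1379-1397.

RITOV, Y. (1990). Asymptotic efficient estimation of the change point with unknown distributions. *Ann. Statist.* **18**, 1829-1839.

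SAMORODNITSKY, G. and SHEN, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? *Ann. Probab.* **41**, 3494-3517.

VERZELEN, N., FROMONT, M., LERASLE, M. and REYNAUD-BOURET, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51**, 1586-1610.
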